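# A SHARP DIMENSION CONDITION FOR FEJÉR MONOTONE STRONG CONVERGENCE IN MONOTONE INCLUSION PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alternated inertia is used to keep the distances to the solutions of a monotone inclusion from increasing, and anchoring is used to obtain strong convergence. We determine what must be known about the dimension of the solution set for one method to have both properties. The Hilbert space is separable and infinite-dimensional. Methods are deterministic and use only values of the Lipschitz monotone operator and resolvents of the maximal monotone one. For every integer $m\ge0$ we construct a Fejér monotone method that converges strongly whenever the solution set has dimension $m-1$ or $m$. It needs no error bound and no knowledge of the Lipschitz constant, and we claim no rate for it. Conversely, let $r'\ge r+2$. A method that is Fejér monotone and weakly convergent on all problems with an $r'$-dimensional solution set fails to converge strongly on some problem with an $r$-dimensional one. Both results remain true when dimension is counted modulo the lines contained in the solution set.

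2020 *Mathematics Subject Classification.* Primary 47H05, 47J25, 65J15, 90C25.

*Key words and phrases.* Strong convergence; Fejér monotonicity; alternated inertia; projection and contraction method; inclusion problem.

## 1. Introduction

We study the monotone inclusion problem

$$\text{find } x^*\in\mathcal H\quad\text{such that}\quad 0\in(\mathcal A+\mathcal B)x^*. \tag{1.1}$$

Here $\mathcal H$ is a real Hilbert space, $\mathcal A\colon\mathcal H\to\mathcal H$ is monotone and Lipschitz continuous, and $\mathcal B\colon\mathcal H\to2^{\mathcal H}$ is maximal monotone. We write $\Omega$ for the solution set. Two properties are commonly asked of iterates $\{x_n\}$ for (1.1). One is strong convergence to a point of $\Omega$. The other is *Fejér monotonicity*:

$$\|x_{n+1}-p\|\le\|x_n-p\|\qquad\text{for all }p\in\Omega,\ n\ge0. \tag{1.2}$$

### 1.1. Some Fejér monotone methods

Tseng's method [20] and the projection and contraction method of Zhang and Wang [22] satisfy (1.2) for suitable step sizes; see [7] for a general account. From a point $w$, the latter computes

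$$y=(I+\lambda\mathcal B)^{-1}(w-\lambda\mathcal Aw),\qquad d=w-y-\lambda(\mathcal Aw-\mathcal Ay), \tag{1.3}$$

and makes a relaxed projection onto the half-space $\{z:\langle z-y,d\rangle\le0\}$. Ordinary inertia destroys (1.2). Alternated inertia, applied at every second step, preserves it for the even iterates [14, 12, 17].

These methods are only guaranteed to converge weakly. Counterexamples to strong convergence for particular Fejér monotone iterations were given in [9, 10, 11, 3] and recently by Bauschke and Tung [5, 6]. Uniqueness does not rescue the classical iterations, since the examples in [11, 5, 6] have a single solution. The usual positive results assume compactness, symmetry, an interior point of $\Omega$ or a regularity condition; see [2, 4].

### 1.2. Some strongly convergent methods

Without such assumptions, strong convergence is obtained by tying the iterates to an anchor. This is done by hybrid and shrinking projection methods [18, 1, 19] and by Halpern and Mann-type methods. They do not come with property (1.2).

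Okeke and Bello [16] combined (1.3) with alternated inertia and the Mann-type step

$$x_{n+1}=(1-\theta_n-\beta_n)x_n+\theta_nv_n,\qquad \beta_n>0,$$

where $v_n$ is the projection and contraction point. They were motivated by both the monotonicity of alternated inertia and strong convergence. However, if $x_0=x_1=p\ne0$ is a solution, their scheme gives $v_1=p$ and $x_2=(1-\beta_1)p$. So its even iterates need not be Fejér monotone, even when $\Omega$ is a point. This leads to the following question.

*If the solution set is known to be a point, a segment, or more generally of a given dimension, can one method be both Fejér monotone and strongly convergent?*

We answer it for deterministic methods in a separable infinite-dimensional space (Theorem 3.5). Among classes of problems defined by the dimension of $\Omega$, such a method exists exactly when that dimension is finite and is known to within one. Thus one method can serve all points and segments, and another can serve all sets of dimension $99$ or $100$. No method can serve both points and triangles. To our knowledge, this dependence on dimension has not been observed before.

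The construction uses accumulated cuts, as in [19], with a new test that decides when to move. The converse uses a resisting oracle in the sense of Nemirovsky and Yudin [15]. It also borrows the idea of following a weakly null curve with square-summable steps, which underlies [11, 5, 6] and is related to self-contracted curves [8]. The tracking estimate is of the kind used for Moreau's sweeping process [13]. The new point there is that the curve can be enforced on an arbitrary Fejér monotone method using only two extra dimensions.

## 2. Preliminaries

For a nonempty closed convex set $C$, let $P_C$ be the metric projection and let $\dim C\in\{0,1,\dots,\infty\}$ be the dimension of its affine hull. Its *lineality space* and *reduced dimension* are

$$\operatorname{lin}C=\{v:C+\mathbb Rv=C\},\qquad \operatorname{rdim}C=\dim P_{(\operatorname{lin}C)^\perp}C.$$

A closed affine subspace has reduced dimension $0$, a half-space has reduced dimension $1$, and $\operatorname{rdim}C=\dim C$ when $C$ is bounded. The symbol $\dim_*$ denotes either $\dim$ or $\operatorname{rdim}$, fixed throughout a statement. We write $J_{\lambda\mathcal B}=(I+\lambda\mathcal B)^{-1}$.

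**Definition 2.1.** A *method* receives $x_0\in\mathcal H$ and performs an infinite sequence of actions. Each action is one of the following:

(i) evaluate $\mathcal A$ at a point;

(ii) evaluate $J_{\lambda\mathcal B}$ at a point, for some $\lambda>0$;

(iii) output the next iterate.

Each action is an arbitrary deterministic function of $x_0$ and the earlier answers. A statement that a method converges includes the statement that it outputs infinitely many iterates.

There is no restriction on memory, on the number of evaluations per iterate, or on where the points lie.

**Lemma 2.2** ([2, Theorems 3.16 and 5.5]). *Let $C\subset\mathcal H$ be nonempty, closed and convex.*

(i) *$\|P_Cx-p\|^2\le\|x-p\|^2-\|x-P_Cx\|^2$ for all $x\in\mathcal H$ and $p\in C$.*

(ii) *If a sequence is Fejér monotone with respect to $C$ and all its weak sequential cluster points lie in $C$, then it converges weakly to a point of $C$.*

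**Lemma 2.3** ([21]). *Let $a_k\ge0$, $\delta_k\in(0,1)$, $\sum\delta_k=\infty$ and $b_k\to0$. If $a_{k+1}\le(1-\delta_k)a_k+\delta_kb_k$ for all large $k$, then $a_k\to0$.*

For vectors $z_1,\dots,z_r$ with Gram matrix $\Gamma$, put $\operatorname{vol}(z_1,\dots,z_r)=(\det\Gamma)^{1/2}$, with the value $1$ if $r=0$. Gram–Schmidt orthogonalization gives

$$\operatorname{vol}(z_1,\dots,z_r)=\operatorname{vol}(z_1,\dots,z_{r-1})\operatorname{dist}\big(z_r,\operatorname{span}\{z_1,\dots,z_{r-1}\}\big). \tag{2.1}$$

If the vectors are independent, the orthogonal projector onto their span is

$$\sum_{a,b}(\Gamma^{-1})_{ab}\langle\,\cdot\,,z_b\rangle z_a. \tag{2.2}$$

It is therefore a locally Lipschitz function of $(z_1,\dots,z_r)$ in the operator norm.

## 3. Main result

**Assumptions 3.1.**

(a) *$\mathcal H$ is a separable infinite-dimensional real Hilbert space.*

(b) *$\mathcal A$ is monotone and $L$-Lipschitz, with $L$ not given, and $\mathcal B$ is maximal monotone.*

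(c) *$\Omega\ne\emptyset$.*

By a *problem* we always mean an instance of (1.1) satisfying these assumptions.

**Assumptions 3.2.**

(a) *$m\ge0$ is an integer.*

(b) *$\{(w_i,\lambda_i)\}_{i\ge1}$ enumerates the product of a countable dense subset of $\mathcal H$ with $\{2^{-j}:j\ge0\}$.*

(c) *$\{e_j\}_{j\ge1}$ is an orthonormal basis of $\mathcal H$ if $\dim_*=\dim$, and is the zero sequence if $\dim_*=\operatorname{rdim}$.*

**Algorithm 3.3.**

*Initialization:* Take $x_0\in\mathcal H$. Set $C_0=\mathcal H$, $i=i_0=0$ and $k=1$.

*Step 1.* Let $P_k$ be the orthogonal projector onto

$$V_k=\operatorname{span}\{d_1,\dots,d_{i_{k-1}},e_1,\dots,e_k\}.$$

*Step 2.* Increase $i$ by one and compute

$$\begin{aligned}
y_i&=J_{\lambda_i\mathcal B}(w_i-\lambda_i\mathcal Aw_i),\\
d_i&=w_i-y_i-\lambda_i(\mathcal Aw_i-\mathcal Ay_i),\\
C_i&=C_{i-1}\cap\{z:\langle z-y_i,d_i\rangle\le0\}.
\end{aligned}$$

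*Step 3.* Test whether

$$\operatorname{vol}\big(P_k(z_1-z_0),\dots,P_k(z_{m+1}-z_0)\big)\le2^{-k} \tag{3.1}$$

for all $z_0,\dots,z_{m+1}\in C_i$ with $\|z_j-x_0\|\le k$. If not, return to Step 2.

*Step 4.* Set $i_k=i$ and output

$$x_k=P_{C_{i_k}}x_{k-1}.$$

Increase $k$ by one and return to Step 1.

**Remark 3.4.** (a) The algorithm moves only when the part of $C_i$ near $x_0$ looks almost $m$-dimensional in the directions of $V_k$. If the iterates stay away from $\Omega$, they occupy one dimension beyond those of $\Omega$. To converge only weakly, they need a second one in which to move. For $\dim_*\Omega\ge m-1$, the test does not leave them this second dimension.

(b) Steps 3 and 4 need no evaluations of the operators. They are finite-dimensional problems, since they involve only components in $V_k+\operatorname{span}\{d_1,\dots,d_i\}$.

(c) The algorithm is meant to show what is possible. Its cuts are exhaustive, and we make no claim about efficiency.

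**Theorem 3.5.** *Let $\emptyset\ne S\subset W\subset\{0,1,\dots,\infty\}$. The following statements are equivalent.*

(i) *There is a method which, from every starting point, is Fejér monotone and converges weakly to a solution on every problem with $\dim_*\Omega\in W$, and converges strongly on every problem with $\dim_*\Omega\in S$.*

(ii) *There is an integer $m\ge0$ such that $W\subset\{0,\dots,m\}$ and $S\subset\{m-1,m\}$.*

We prove that (ii) implies (i) in Section 4, and the converse in Section 5.

## 4. Convergence analysis

We take $x_0$ as the origin. The vectors $d_i$ and the sets $C_i$ are defined for every $i$ and do not depend on the outcome of the tests. Let $N$ be the closed span of all the $d_i$ and $e_j$, and put $\Omega_0=\Omega\cap N$.

**Lemma 4.1.** *We have $\bigcap_iC_i=\Omega$, $P_N\Omega=\Omega_0$ and $\dim\Omega_0=\dim_*\Omega$.*

*Proof.* The definition of $y_i$ gives $d_i/\lambda_i\in(\mathcal A+\mathcal B)y_i$. By monotonicity, $\langle p-y_i,d_i\rangle\le0$ for $p\in\Omega$. Hence $\Omega\subset C_i$.

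Let $z\notin\Omega$, and fix $\lambda=2^{-j}$ with $\lambda L<1$. Write $y(w)$ and $d(w)$ for the vectors in (1.3). Then $y(z)\neq z$, so

$$\langle z-y(z),d(z)\rangle\ge(1-\lambda L)\|z-y(z)\|^2>0.$$

By continuity, $\langle z-y(w),d(w)\rangle>0$ for all $w$ near $z$. Some pair $(w_i,\lambda_i)$ therefore excludes $z$ from $C_i$.

Each $C_i$ is invariant under translations by $N^\perp$. So is $\Omega$, and thus $P_N\Omega=\Omega_0$. If $\dim_*=\dim$, then $N=\mathcal H$ and we are done. Otherwise $N$ is the closed span of the $d_i$. We have just seen that $N^\perp\subset\operatorname{lin}\Omega$. If $v\in\operatorname{lin}\Omega$, each cutting half-space contains a line with direction $v$, so $v\perp d_i$ for every $i$. Hence $N^\perp=\operatorname{lin}\Omega$. $\square$

**Theorem 4.2.** *Let Assumptions 3.1 and 3.2 hold. If $\dim_*\Omega\le m$, then Algorithm 3.3 outputs an infinite Fejér monotone sequence that converges weakly to a point $x^*\in\Omega$. If $\dim_*\Omega\in\{m-1,m\}$, the convergence is strong.*

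*Proof.* We split the argument into four claims.

*Claim 1. For every $k$, the test (3.1) is passed after finitely many cuts.*

Suppose that it fails for all $i>i_{k-1}$, with witnesses $z_0^i,\dots,z_{m+1}^i\in C_i$ of norm at most $k$. Along a subsequence, $z_j^i\rightharpoonup z_j$ for every $j$. The sets $C_i$ are nested and weakly closed, so $z_j\in\Omega$ by Lemma 4.1. Since $P_k$ has finite rank,

$$\operatorname{vol}\big(P_k(z_1-z_0),\dots,P_k(z_{m+1}-z_0)\big)\ge2^{-k}.$$

But $P_k=P_kP_N$, and the $m+2$ points $P_Nz_j$ lie in $\Omega_0$, whose dimension is at most $m$. The volume is therefore zero, a contradiction.

*Claim 2. The sequence is Fejér monotone, converges weakly to some $x^*\in\Omega_0$, and satisfies*

$$x_{k-1}\in V_k,\qquad \sum_{k\ge1}\|x_k-x_{k-1}\|^2<\infty. \tag{4.1}$$

Lemma 2.2(i) gives

$$\|x_k-p\|^2\le\|x_{k-1}-p\|^2-\|x_k-x_{k-1}\|^2\qquad(p\in\Omega).$$

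This proves Fejér monotonicity and the summability in (4.1). The set $C_{i_k}$ is invariant under translations orthogonal to $d_1,\dots,d_{i_k}$, so $x_k-x_{k-1}$ lies in the span of these vectors. By induction, $x_{k-1}\in V_k$. Finally, $x_l\in C_{i_k}$ for $l\ge k$, and $i_k\to\infty$. All weak sequential cluster points thus lie in $\Omega\cap N$, and Lemma 2.2(ii) applies.

From now on let $r=\dim\Omega_0\in\{m-1,m\}$. Choose $p_1,\dots,p_r\in\Omega_0$ such that the vectors $b_j=p_j-x^*$ form a basis of $M=\operatorname{span}(\Omega_0-x^*)$. Let $\Pi_k$ be the orthogonal projector onto $M_k=P_kM$. Put

$$a_k=x_k-x^*,\qquad v_k=P_ka_k-\Pi_ka_k.$$

Since $\Pi_k=\Pi_kP_k$, the vector $v_k$ is the component of $P_ka_k$ orthogonal to $M_k$.

*Claim 3. We have*

$$v_k-a_k\to0,\qquad \sum_k\|v_{k+1}-v_k\|^2<\infty, \tag{4.2}$$

*and*

$$v_j\in V_k,\qquad v_j\perp M_k\qquad\text{for all }j\le k. \tag{4.3}$$

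The spaces $V_k$ increase and their union is dense in $N$. Hence, for every $z\in N$,

$$P_kz\to z,\qquad \sum_k\|P_{k+1}z-P_kz\|^2\le\|z\|^2. \tag{4.4}$$

By (4.1), $\|x_k-P_kx_k\|\le\|x_k-x_{k-1}\|$. Together with (4.1), and with (4.4) for $z=x^*$, this shows that $P_ka_k-a_k\to0$ and that $\{P_ka_k\}$ has square-summable increments.

Next apply (4.4) to $b_1,\dots,b_r$ and use (2.2). This gives

$$\|\Pi_k-P_M\|\to0,\qquad \sum_k\|\Pi_{k+1}-\Pi_k\|^2<\infty.$$

The sequence $\{a_k\}$ is bounded and has square-summable increments, so $\{\Pi_ka_k\}$ has square-summable increments too. Also $\Pi_ka_k\to0$, because $a_k\rightharpoonup0$ and $P_M$ has finite rank. This proves (4.2).

For (4.3), note that $v_j\in V_j\subset V_k$. Thus, for $b\in M$,

$$\langle v_j,P_kb\rangle=\langle v_j,b\rangle=\langle v_j,P_jb\rangle=0.$$

*Claim 4. We have $a_k\to0$.*

By Fejér monotonicity, $\rho=\lim\|a_k\|$ exists. Suppose that $\rho>0$. Then $\|v_k\|\to\rho$ and $v_k\rightharpoonup0$ by (4.2). Moreover,

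$$\nu_k:=\operatorname{vol}(P_kb_1,\dots,P_kb_r)\to\operatorname{vol}(b_1,\dots,b_r)>0.$$

For large $k$, the points $x^*,p_1,\dots,p_r,x_k,x_{k+1}$ all lie in $C_{i_k}$ and have norm at most $k$. They may therefore be used in (3.1).

*Case 1: $r=m$.* Apply (3.1) to $x^*,p_1,\dots,p_m,x_k$. By (2.1), $\nu_k\|v_k\|\le2^{-k}$. This contradicts $\rho>0$.

*Case 2: $r=m-1$.* Apply (3.1) to $x^*,p_1,\dots,p_{m-1},x_k,x_{k+1}$. Using (2.1) twice, we get

$$\nu_k\,\|v_k\|\operatorname{dist}\big(P_ka_{k+1},\,M_k+\mathbb Rv_k\big)\le2^{-k}. \tag{4.5}$$

The difference $P_ka_{k+1}-P_kv_{k+1}=P_k\Pi_{k+1}a_{k+1}$ belongs to $P_kM_{k+1}=M_k$. We may thus replace $a_{k+1}$ by $v_{k+1}$ in (4.5).

For large $k$, put $h_k=v_k/\|v_k\|$. Then $h_k\rightharpoonup0$, and $\sum\|h_{k+1}-h_k\|^2<\infty$ by (4.2). Decompose $P_kh_{k+1}$ orthogonally with respect to $\mathbb Rh_k$ and $M_k$. By (4.5), there is a constant $c$ such that, for large $k$,

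$$P_kh_{k+1}=\langle h_{k+1},h_k\rangle h_k+\mu_k+\zeta_k,\qquad \mu_k\in M_k,\quad\|\zeta_k\|\le c\,2^{-k}.$$

Take the inner product with $h_j$, where $j\le k$ is large, and use (4.3). We obtain

$$\langle h_{k+1},h_j\rangle=\langle h_{k+1},h_k\rangle\langle h_k,h_j\rangle+\langle\zeta_k,h_j\rangle.$$

Since $1-\langle h_{k+1},h_k\rangle=\frac12\|h_{k+1}-h_k\|^2$, it follows that

$$|\langle h_{k+1}-h_k,h_j\rangle|\le\tfrac12\|h_{k+1}-h_k\|^2+c\,2^{-k}.$$

Sum over $k\ge j$. As $\langle h_j,h_j\rangle=1$ and $\langle h_k,h_j\rangle\to0$ when $k\to\infty$, we find

$$1\le\sum_{k\ge j}\Big(\tfrac12\|h_{k+1}-h_k\|^2+c\,2^{-k}\Big).$$

The right-hand side tends to zero as $j\to\infty$. This contradiction completes the proof. $\square$

## 5. Sharpness of the dimension condition

The converse holds even under a relaxed form of (1.2). Fix nonnegative real numbers $\varepsilon_n\to0$, independent of the problem, and consider

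$$\|x_l-p\|\le\|x_n-p\|+\varepsilon_n\qquad\text{for all }p\in\Omega,\ l\ge n\ge0. \tag{5.1}$$

This includes Fejér monotonicity up to a prescribed summable sequence of errors. Let $\mathcal P$ be either of the following classes of problems:

(a) $\mathcal A=0$ and $\mathcal B=\partial f$, with $f$ convex and $1$-Lipschitz;

(b) $\mathcal A=\nabla h$ and $\mathcal B=0$, with $h$ convex and $\nabla h$ $1$-Lipschitz.

**Theorem 5.1.** *Let $r,r'\in\{0,1,\dots,\infty\}$ satisfy $r'\ge r+2$, where $r=r'=\infty$ is allowed. Let $x_0\in\mathcal H$ and $\kappa\in(0,1)$. Suppose that a method started at $x_0$ satisfies (5.1) and converges weakly to a solution on every problem in $\mathcal P$ with a bounded solution set of dimension $r'$. Then there is a problem in $\mathcal P$, with a bounded solution set $\Omega$ of dimension $r$, on which*

$$\limsup_{n\to\infty}\operatorname{dist}(x_n,\Omega)\ge(1-\kappa)\operatorname{dist}(x_0,\Omega)>0.$$

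*Proof.* Case (b) follows from case (a). Indeed, the Moreau envelope $h$ of $f$ has the same minimizers as $f$, and its gradient $\nabla h=I-J_{\partial f}$ is $1$-Lipschitz [2, Chapter 12]. A method for class (b), applied to $h$, is therefore a method for class (a). So we treat case (a).

Take $x_0$ as the origin and choose an orthogonal decomposition

$$\mathcal H=\mathbb Rg_0\oplus E\oplus F\oplus G,\qquad \|g_0\|=1,\quad\dim E=r,\quad \dim E+\dim F+2=r',$$

where $G$ has an orthonormal basis $g_1,g_2,\dots$. Let $Q_t$ be the orthogonal projector onto $\operatorname{span}\{g_1,\dots,g_t\}$. Let $B_E$ and $B_F$ be the closed unit balls of $E$ and $F$.

We construct $f$ while the method runs. A *target* is a pair $(K,\tau)$, where $K\subset G$ is a nondegenerate closed triangle and $\tau\in(0,1]$. Start with $I_0=[0,1]$ and $f_0=0$. At action $t\ge1$, with current target $(K,\tau)$, choose a nondegenerate closed interval $I_t\subset I_{t-1}$ of length at most $2^{-t}$ and a number $c_t\in(0,1]$. Then set

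$$\begin{aligned}
D_t&=I_tg_0+B_E+\tau B_F+\{v\in G:Q_tv\in Q_tK\},\\
f_t&=\max\{f_{t-1},\,c_t\operatorname{dist}(\cdot,D_t)\}.
\end{aligned}$$

An evaluation of $\mathcal A$ is answered by $0$. A resolvent query $(z,\lambda)$ is answered by $y_t=J_{\lambda\partial f_t}z$. The choices obey two rules.

(R1) For every earlier resolvent query $s<t$, we require $c_t\operatorname{dist}(y_s,D_t)\le f_s(y_s)$.

(R2) If action $t$ is a resolvent query $(z,\lambda)$, put $\bar y=J_{\lambda\partial f_{t-1}}z$. We require $\langle\bar y,g_0\rangle\notin I_t$ and $2\lambda c_t<\operatorname{dist}(\bar y,D_t)$.

*Claim 1. The rules can always be met. If $\bigcap_tD_t\ne\emptyset$, then $f=\sup_tf_t$ is convex and $1$-Lipschitz, its set of minimizers is $\bigcap_tD_t$, and every answer given is the correct answer for $\mathcal B=\partial f$.*

Rule (R2) can be met by choosing $I_t$ first and then taking $c_t$ small. The function $\varphi=f_{t-1}+\|\cdot-z\|^2/(2\lambda)$ is $1/\lambda$-strongly convex with minimizer $\bar y$. Therefore

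$$\varphi(\bar y)+\frac{\|y_t-\bar y\|^2}{2\lambda}\le\varphi(y_t)\le f_t(y_t)+\frac{\|y_t-z\|^2}{2\lambda}\le\varphi(\bar y)+c_t\operatorname{dist}(\bar y,D_t).$$

By (R2), $\|y_t-\bar y\|<\operatorname{dist}(\bar y,D_t)$. Thus $y_t\notin D_t$, and $f_t(y_t)>0$. Consequently (R1) can be met at every later action by taking the new coefficient small.

If the intersection is nonempty, $f$ is a finite supremum-valued function of a family of nonnegative convex $1$-Lipschitz functions. It is therefore convex and $1$-Lipschitz, and it vanishes exactly on $\bigcap_tD_t$. By (R1), $f(y_t)=f_t(y_t)$, while $f\ge f_t$ everywhere. So $y_t$ also minimizes $f+\|\cdot-z\|^2/(2\lambda)$. This proves the claim.

Since the method is deterministic, its run against these answers is its run on $f$.

We will change the target from $(K,\tau)$ to $(K',\tau')$ after action $t$ only when

$$\tau'\le\tau,\qquad Q_tK'\subset Q_tK. \tag{5.2}$$

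The sets $D_t$ then decrease. If the target remains $(K,\tau)$ from some action on, compactness of $K$ gives

$$\bigcap_tD_t=\xi g_0+B_E+\tau B_F+K,\qquad\{\xi\}=\bigcap_tI_t. \tag{5.3}$$

This set is bounded and has dimension $r'$, so the hypothesis on the method applies to it.

We now define the triangles. Put

$$\delta=\frac\kappa5,\qquad\delta_k=\frac{\delta}{k+1},\qquad\rho_0=\frac{3+\varepsilon_0}{\delta},\qquad\rho_{k+1}=\rho_k\sqrt{1+\delta_k^2}.$$

Then $\sum\delta_k=\infty$, $\sum\delta_k^2\le2\delta^2$ and $\rho_0^2\le\rho_k^2\le2\rho_0^2$. Let $q_0=\rho_0g_1$, $u_0=\rho_0g_2$ and $o=-q_0$. Stage $k\ge0$ uses the target $(K_k,2^{-k})$, where

$$K_k=o+\operatorname{conv}\{0,\ q_k,\ q_k+u_k\}.$$

The stage ends after an action $t_k$ that will be chosen below. We then pick a basis vector $g$ of $G$ whose index exceeds $t_k$ and the indices of all basis vectors used so far in the triangles. With $\alpha_k=(1-\delta_k)/(1+\delta_k)$, define

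$$q_{k+1}=q_k+\delta_ku_k,\qquad u_{k+1}=\alpha_k(u_k-\delta_kq_k)+\rho_{k+1}\sqrt{1-\alpha_k^2}\;g. \tag{5.4}$$

*Claim 2. We have $q_k\perp u_k$ and $\|q_k\|=\|u_k\|=\rho_k$, and every change of target satisfies (5.2).*

The first assertion follows from (5.4) by induction. For the second, observe that

$$1-\alpha_k\delta_k=\delta_k+\alpha_k=\frac{1+\delta_k^2}{1+\delta_k}=:s_k,\qquad 0<s_k\le1-\frac{\delta_k}3.$$

Since $Q_{t_k}g=0$, we obtain

$$\begin{aligned}
q_{k+1}&=(1-\delta_k)q_k+\delta_k(q_k+u_k),\\
Q_{t_k}(q_{k+1}+u_{k+1})&=s_k\,Q_{t_k}(q_k+u_k).
\end{aligned} \tag{5.5}$$

Thus $Q_{t_k}$ maps all three vertices of $K_{k+1}$ into $Q_{t_k}K_k$, and the claim follows.

To choose $t_k$, first continue stage $k$ forever. By Claim 1 and (5.3), this produces a problem whose solution set is

$$\Omega_k=\xi_kg_0+B_E+2^{-k}B_F+K_k.$$

The point $p_k=\xi_kg_0+o+q_k$ belongs to $\Omega_k$. By Claim 2, $\langle z-p_k,u_k\rangle\ge0$ for all $z\in\Omega_k$. On this problem the method converges weakly to a point of $\Omega_k$. Hence it outputs an iterate $x_{n_k}$, at an action $t_k$ later than all actions of the earlier stages, such that

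$$\langle x_{n_k}-p_k,u_k\rangle\ge-\tfrac12\delta_k\rho_k^2,\qquad\varepsilon_{n_k}+2^{-t_k}\le2^{-k}. \tag{5.6}$$

We keep the construction up to action $t_k$, discard the rest, and begin stage $k+1$.

*Claim 3. The numbers $\Delta_k=\|x_{n_k}-p_k\|$ satisfy $\Delta_k\le4\delta\rho_0$ for all $k$.*

Since $p_0=\xi_0g_0$, inequality (5.1) for the problem of stage $0$ gives $\Delta_0\le1+\varepsilon_0$.

Both $x_{n_k}$ and $x_{n_{k+1}}$ are iterates of the method on the problem of stage $k+1$, and $p_{k+1}$ solves that problem. Also,

$$p_{k+1}-p_k=\delta_ku_k+(\xi_{k+1}-\xi_k)g_0,\qquad\xi_k,\xi_{k+1}\in I_{t_k}.$$

By (5.1) and (5.6),

$$\begin{aligned}
\Delta_{k+1}&\le\|x_{n_k}-p_{k+1}\|+\varepsilon_{n_k}\\
&\le\|x_{n_k}-p_k-\delta_ku_k\|+2^{-k}\\
&\le\big(\Delta_k^2+2\delta_k^2\rho_k^2\big)^{1/2}+2^{-k}.
\end{aligned}$$

For $a\ge0$, the function $x\mapsto(x^2+a)^{1/2}$ is increasing and $1$-Lipschitz on $[0,\infty)$. Induction therefore yields

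$$\Delta_k\le\Big(\Delta_0^2+2\sum_{j<k}\delta_j^2\rho_j^2\Big)^{1/2}+\sum_{j<k}2^{-j}\le3+\varepsilon_0+3\delta\rho_0=4\delta\rho_0.$$

*Claim 4. The construction consisting of all the stages has*

$$\bigcap_tD_t=\xi g_0+B_E+o\qquad\text{for some }\xi\in[0,1].$$

Let $\xi$ be the common point of the intervals $I_t$. Since $o\in K_k$ for all $k$, the set on the right is contained in every $D_t$.

Conversely, a point of the intersection has $g_0$-coordinate $\xi$ and $F$-component zero, and its $E$-component lies in $B_E$. Let $v$ be its $G$-component and fix $j$. Whenever $t_k\ge j$, we have $Q_jv\in Q_jK_k$. By the second identity in (5.5) and $\sum\delta_k=\infty$, we have $Q_j(q_k+u_k)\to0$. The first identity and Lemma 2.3 then give $Q_jq_k\to0$. Thus $Q_jv=Q_jo$ for every $j$, and $v=o$. This proves the claim.

By Claims 1 and 4, the final function $f$ has the bounded $r$-dimensional solution set $\Omega=\xi g_0+B_E+o$. Every $x_{n_k}$ is an iterate of the method on this problem. Comparing $G$-components and using Claim 3, we get

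$$\operatorname{dist}(x_{n_k},\Omega)\ge\|q_k\|-\Delta_k\ge(1-4\delta)\rho_0.$$

On the other hand, $\rho_0\le\operatorname{dist}(x_0,\Omega)\le\rho_0+1\le(1+\delta)\rho_0$. Since $(1-4\delta)/(1+\delta)\ge1-5\delta=1-\kappa$, the theorem follows. $\square$

*Proof of Theorem 3.5.* Theorem 4.2 shows that (ii) implies (i). Assume (i). The two notions of dimension agree on bounded sets, so Theorem 5.1 excludes any pair $r\in S$, $r'\in W$ with $r'\ge r+2$. In particular, $\infty\notin S$. With $m=\min S+1$, we obtain $W\subset\{0,\dots,m\}$ and $S\subset\{m-1,m\}$. $\square$

**Remark 5.2.** For $r=0$ and $r'=2$, the proof uses only problems whose solution set is a triangle or a point. Theorem 5.1 also shows that, for $m\ge1$, neither range of dimensions in Theorem 4.2 can be enlarged while keeping the other. This applies to every Fejér monotone method, not only to Algorithm 3.3.

## 6. Applications

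### 6.1. Application to regularized linear inverse problems

Let $T$ be a bounded linear operator from $\mathcal H$ to a real Hilbert space, and let $g$ be proper, convex and lower semicontinuous. Consider

$$\min_{x\in\mathcal H}\ \tfrac12\|Tx-b\|^2+g(x). \tag{6.1}$$

This is (1.1) with $\mathcal A=T^*(T\,\cdot-b)$ and $\mathcal B=\partial g$.

**Corollary 6.1.** *Suppose that (6.1) has a solution and $\dim\ker T\le1$. Then Algorithm 3.3, with $m=1$ and $\dim_*=\dim$, is Fejér monotone and converges strongly to a solution.*

*Proof.* By strict convexity of the squared norm, $T$ is constant on $\Omega$. Hence $\dim\Omega\le1$, and Theorem 4.2 applies. $\square$

The range of $T$ need not be closed, and $g$ need not have any compactness or symmetry property.

### 6.2. Application to analytic monotone equations

**Corollary 6.2.** *Let Assumptions 3.1 hold with $\mathcal B=0$. Suppose that $t\mapsto\langle\mathcal A(x+tv),z\rangle$ is real analytic on $\mathbb R$ for all $x,v,z\in\mathcal H$. Then Algorithm 3.3, with $m\in\{0,1\}$ and $\dim_*=\operatorname{rdim}$, is Fejér monotone and converges strongly to $P_\Omega x_0$, whatever the dimension of $\Omega$.*

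*Proof.* The set $\Omega$ is closed and convex. If $\mathcal A$ vanishes on a nontrivial segment, it vanishes on the whole line through that segment. So $\Omega$ is affine and $\operatorname{rdim}\Omega=0$. Theorem 4.2 applies, and its proof places the limit in $\Omega\cap\big(x_0+(\operatorname{lin}\Omega)^\perp\big)=\{P_\Omega x_0\}$. $\square$

### 6.3. Application to alternated inertial methods

**Corollary 6.3.** *Suppose that the even iterates of a method are Fejér monotone and converge weakly to a solution on every problem of class* (b) *whose solution set is a triangle. Then they fail to converge strongly to the solution on some problem of class* (b) *with a unique solution.*

*Proof.* Apply Theorem 5.1 and Remark 5.2 to the method that outputs only the even iterates. $\square$

Thus no deterministic choice of inertial factors, step sizes or anchoring weights gives a scheme like that of [16] both properties on points and triangles. On points and segments, both properties are attained by Algorithm 3.3.

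## 7. Conclusion

We have characterized the classes of monotone inclusions, defined by the dimension or the reduced dimension of the solution set, on which a deterministic method can be both Fejér monotone and strongly convergent. In a separable infinite-dimensional Hilbert space, they are the classes that allow at most two consecutive finite values. Our method establishes existence only, and it remains to find an efficient version of its test. We have not considered randomized methods.
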